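\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\NEgap}{\mathrm{NE\text{-}gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oQ}{\overline{Q}{}}
\newcommand{\uQ}{\underline{Q}{}}
\newcommand{\oV}{\overline{V}{}}
\newcommand{\uV}{\underline{V}{}}
\newcommand{\oU}{\overline{U}{}}
\newcommand{\uU}{\underline{U}{}}
\newcommand{\om}{\overline{m}}
\newcommand{\um}{\underline{m}}

\begin{document}

\title{$O(H^{5/2}T^{-1})$ Convergence of Variance-Adaptive\\
Optimistic-Follow-the-Regularized-Leader\\
in Two-Player Zero-Sum Markov Games}
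\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a variance-adaptive form of optimistic-follow-the-regularized-leader (OFTRL) reaches a Nash equilibrium gap of $O(H^{5/2}\log(AB)/T)$ after any $T\ge H^{2}\log(AB)$ iterations in full-information two-player zero-sum Markov games with horizon $H$ and action sets of sizes $A$ and $B$. This improves the $O(H^{5}\log(AB)/T)$ bound of Yang and Ma, and also the $\tilde O(H^{3}/T)$ bound of Cen, Chi, Du and Xiao, which to our knowledge is the best previous guarantee for policy optimization. The result covers discounted games as well, with $H=1/(1-\gamma)$. The proof has two ingredients. The first is a stepsize governed by the standard deviation of the payoffs under the current policies, rather than by their range. The second is a quadratic potential that applies the law of total variance to the optimization error while the policies are still changing. We also prove that the analysis is tight for our algorithm, and that the original OFTRL has worst-case gap $\Omega(\min\{H,H^{3}/T\})$ for every fixed stepsize.
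\end{abstract}

\section{Introduction}

Markov games~\cite{Sha53,Lit94} are the standard model of multi-agent reinforcement learning. At each of $H$ steps the players act simultaneously, and their actions determine both a reward and the law of the next state. Policy optimization methods approach such a game by running a simple online learner at every state and feeding it the current value estimates. Their efficiency is measured by how the Nash equilibrium gap depends on the number of iterations $T$ and on the horizon $H$.

When $H=1$ and the game is two-player zero-sum, optimistic learners converge at the rate $1/T$, up to logarithmic factors~\cite{DDK11,RS13,SALS15}. Zhang et al.~\cite{ZLW22} carried optimistic-follow-the-regularized-leader (OFTRL) over to Markov games and proved a rate of $\tilde O(T^{-5/6})$. Yang and Ma~\cite{YM23} then showed that the same algorithm has gap $O(H^{5}\log(AB)/T)$, where $A$ and $B$ are the numbers of actions. They asked for a better dependence on $H$, and for lower bounds on that dependence.

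Other algorithms have smaller exponents. A modified OFTRL in~\cite{ZLW22} achieves $\tilde O(H^{4}/T)$, and the entropy-regularized method of Cen et al.~\cite{CCDX23} achieves $\tilde O(H^{3}/T)$. The latter is the best bound we know of, and its exponent has a natural explanation. The stage games have payoffs of range $H$, which suggests a stepsize of order $1/H$. The errors of $H$ stage games add up. Finally, information has to travel backward through $H$ layers. This leads to the following question.

\begin{itemize}
\item[] \emph{Can policy optimization find an $\varepsilon$-approximate Nash equilibrium of a two-player zero-sum Markov game in polynomially fewer than $H^{3}/\varepsilon$ iterations?}
\end{itemize}

\noindent We show that it can. We give a single-loop, symmetric variant of OFTRL that needs
\[
O\big(H^{5/2}\log(AB)/\varepsilon\big)
\]
iterations for every $\varepsilon\le\sqrt H$. It needs neither $\varepsilon$ nor $T$ in advance, and the bound hides no logarithmic factors.

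Two ideas are responsible for the improvement. First, the stability of an optimistic update depends on the \emph{standard deviation} of the payoffs under the current policies, as long as the policies do not move far in one step. We choose the stepsize at each state accordingly, and it can be as large as order $H^{-1/2}$; see Lemma~\ref{lem:regret}.

Second, a single state may have variance of order $H^{2}$, but the variances along a trajectory also sum to only $O(H^{2})$ in expectation. A typical state therefore admits the large stepsize. This fact cannot be used directly, because the policies, the value estimates and the averaging weights all change from one iteration to the next. We encode it in a quadratic potential, for which Jensen's inequality returns exactly the variance needed to pay for the small steps; see Lemma~\ref{lem:average}.

We also prove algorithm-specific lower bounds. The algorithm analyzed in~\cite{YM23} has gap $\Omega(\min\{H,H^{3}/T\})$ on some game with $O(T)$ actions, however its stepsize is tuned. Hence our rate cannot be reached by a sharper analysis of that algorithm. For the new algorithm, our upper bound is tight up to a constant.

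\subsection{Related work}

\paragraph*{Optimistic no-regret learning in games.}
Our regret analysis follows the pattern of~\cite{RS13,SALS15}, in which one player's movement cancels the other's prediction error. We predict the next payoff vector from the non-optimistic iterate, as in mirror prox~\cite{Nem04} and dual extrapolation~\cite{Nes07}. Variance-type, or local-norm, bounds for optimistic Hedge appear in~\cite{DFG21}. Karmarkar, O'Carroll and Sidford~\cite{KOS25,KOS26} combine local norms with a stepsize search that trades stepsize against movement, and our stepsize rule uses the same trade-off. They solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector queries, by building a model of the payoff matrix and solving auxiliary problems between queries. If only queries are counted, backward induction with their solver beats any $1/T$ rate for small $\varepsilon$. We make no claim in that model. As in~\cite{ZLW22,YM23,CCDX23}, we count iterations of a policy update rule.

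\paragraph*{Two-player zero-sum Markov games.}
The finite-horizon results closest to ours are~\cite{ZLW22,YM23,CCDX23}. The exponent $3$ also appears in a recent extension to networked zero-sum games~\cite{Ma26}. For discounted games, write $H=1/(1-\gamma)$. The nested-loop method of~\cite{CWC21} takes $\tilde O(H^{3}/\varepsilon)$ iterations. Single-loop methods were developed in~\cite{WLZL21,CCDX23,DYLF24}, and the best of their bounds is $\tilde O(H^{7/2}/\varepsilon)$~\cite{DYLF24}. (That paper multiplies values by $1-\gamma$, so its exponent is printed as $2.5$. In that normalization ours is $1.5$.)

\paragraph*{Total variance and two-sided estimates.}
The law of total variance is a standard tool for controlling \emph{sampling} error~\cite{AMK13}. It has been combined with monotone value estimates in~\cite{SWWYY18,SWYY20}, with upper and lower value estimates in~\cite{LYBJ21}, and with variance-type regret bounds for FTRL in~\cite{LCWC22}. The modified OFTRL of~\cite{ZLW22} also gives each player her own value estimate. We borrow these devices. Our contribution is to make total variance reduce a deterministic optimization error that already decays at the rate $1/T$.

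\section{Preliminaries}\label{sec:prelim}

\paragraph{Two-player zero-sum Markov games.}
A finite-horizon game has a horizon $H$, a finite state space $\mathcal S$, action sets $\mathcal A$ and $\mathcal B$ of sizes $A$ and $B$, transition kernels $\mathbb P_h(\cdot\mid s,a,b)$, and rewards $r_h(s,a,b)\in[0,1]$. The max-player chooses $a$, the min-player chooses $b$, and the latter pays the reward to the former. We assume $AB\ge2$ and put $L\coloneqq\log(AB)$.

We call $x=(h,s)$ a \emph{position}. We write $r(x,a,b)\coloneqq r_h(s,a,b)$, and $\ell(x)\coloneqq H+1-h$ for the number of remaining steps. For a function $V$ on positions, let
\[
[PV](x,a,b)\coloneqq\sum_{s'}\mathbb P_h(s'\mid s,a,b)\,V(h+1,s')\quad\text{if }h<H,
\qquad [PV](x,a,b)\coloneqq0\quad\text{if }h=H .
\]
A discounted game with kernel $\mathbb P$ and discount factor $\gamma\in[0,1)$ fits the same notation. Its positions are the states, $P\coloneqq\gamma\mathbb P$, and $\ell\equiv H\coloneqq1/(1-\gamma)$. In both cases $P$ is a non-negative kernel of total mass at most one, and
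\begin{equation}\label{eq:ell}
1+[P\ell](x,a,b)=\ell(x)\le H .
\end{equation}

\paragraph{Markov policies and value functions.}
Markov policies $\mu$ and $\nu$ assign to each position a distribution on $\mathcal A$ and on $\mathcal B$, respectively. In a discounted game they are thus stationary. Let $r^{\mu,\nu}$ and $P^{\mu,\nu}$ be the averages of $r$ and $P$ over the actions. The value function is $V^{\mu,\nu}\coloneqq\sum_{n\ge0}(P^{\mu,\nu})^{n}r^{\mu,\nu}$. Note that $(P^{\mu,\nu})^{n}\to0$.

\paragraph{Best responses and Nash equilibria.}
The best-response values are $V^{\dagger,\nu}(x)\coloneqq\sup_{\mu}V^{\mu,\nu}(x)$ and $V^{\mu,\dagger}(x)\coloneqq\inf_{\nu}V^{\mu,\nu}(x)$.

\begin{definition}[$\varepsilon$-approximate Nash equilibrium]
We call $(\mu,\nu)$ an $\varepsilon$-approximate Nash equilibrium when
\[
\NEgap(\mu,\nu)\coloneqq\max_{x}\big\{V^{\dagger,\nu}(x)-V^{\mu,\dagger}(x)\big\}\le\varepsilon .
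\]
\end{definition}

The gap in~\cite{YM23} is measured at the initial position only. Our upper and lower bounds hold under either convention.

\paragraph{Weights.}
For a parameter $K\ge0$ and $1\le i\le t$, we use the weights of~\cite{JABJ18}:
\begin{equation}\label{eq:weights}
\alpha_t\coloneqq\frac{K+1}{K+t},\qquad
\alpha_t^i\coloneqq\alpha_i\prod_{j=i+1}^{t}(1-\alpha_j),\qquad
w_i\coloneqq\frac{\alpha_t^i}{\alpha_t^1}.
\end{equation}
The $\alpha_t^i$ sum to one over $i$. The $w_i$ do not depend on $t$, are non-decreasing, and satisfy $w_i/w_t=\alpha_t^i/\alpha_t$; see Appendix~\ref{app:weights}. Unless stated otherwise we take $K=8H$, extend the formula for $\alpha_t$ to $t=0$, and set
\begin{equation}\label{eq:rho}
\rho_t\coloneqq\sqrt{12H+60H^{2}\alpha_tL}.
\end{equation}

\begin{algorithm}[t]
\caption{Variance-adaptive OFTRL for two-player zero-sum Markov games}\label{alg:main}
\textbf{Initialization:} $\oV^0=\ell$, $\uV^0=0$, and $\hat\mu^0,\hat\nu^0$ uniform.

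\textbf{For $t=1,\dots,T$,} put $\oQ^t=r+P\oV^{t-1}$ and $\uQ^t=r+P\uV^{t-1}$. Then do the following at every position $x$. We suppress $x$, so that $\oQ^t$ and $\uQ^t$ are $A\times B$ matrices.
\begin{itemize}
\item \textbf{Policy update.} Form the regularized leaders
\[
\tilde\mu^t(a)\propto\exp\Big(\sum_{i<t}\frac{w_i}{w_t}\eta_i[\oQ^i\nu^i](a)\Big),\qquad
\tilde\nu^t(b)\propto\exp\Big(-\sum_{i<t}\frac{w_i}{w_t}\eta_i[(\uQ^i)^{\top}\mu^i](b)\Big).
\]
With a stepsize $\eta_t$ satisfying~\eqref{eq:step}, take the optimistic step
\begin{equation}\label{eq:optimistic}
\mu^t(a)\propto\tilde\mu^t(a)\exp\big(\eta_t[\oQ^t\tilde\nu^t](a)\big),\qquad
\nu^t(b)\propto\tilde\nu^t(b)\exp\big(-\eta_t[(\uQ^t)^{\top}\tilde\mu^t](b)\big).
\end{equation}
\item \textbf{Value update.} With $\Lambda_t=\sum_{i\le t}\alpha_t^i\eta_i$ and $\lambda_t^i=\alpha_t^i\eta_i/\Lambda_t$, compute
\[
\oU^t=\max_a\sum_{i\le t}\lambda_t^i[\oQ^i\nu^i](a),\qquad
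\uU^t=\min_b\sum_{i\le t}\lambda_t^i[(\uQ^i)^{\top}\mu^i](b),
\]
and set $\oV^t=\min\{\oV^{t-1},\oU^t\}$ and $\uV^t=\max\{\uV^{t-1},\uU^t\}$.
\item \textbf{Average policies.} If $\oV^t<\oV^{t-1}$, set $\hat\nu^t=\sum_{i\le t}\lambda_t^i\nu^i$; otherwise keep $\hat\nu^t=\hat\nu^{t-1}$.\\
If $\uV^t>\uV^{t-1}$, set $\hat\mu^t=\sum_{i\le t}\lambda_t^i\mu^i$; otherwise keep $\hat\mu^t=\hat\mu^{t-1}$.
\end{itemize}
\textbf{Output:} $(\hat\mu^T,\hat\nu^T)$.
\end{algorithm}

\paragraph{Variance-adaptive OFTRL.}
Our method is Algorithm~\ref{alg:main}. The max-player learns from an upper estimate of the values and the min-player from a lower estimate. These estimates are smooth averages of past payoffs, and an average policy is recorded whenever the corresponding estimate improves.

The stepsize is chosen separately at each position. Define the variance and the movement there by
\begin{gather*}
\sigma_t^2\coloneqq\Var_{\tilde\mu^t\otimes\tilde\nu^t}\big(\oQ^t(a,b)\big)+\Var_{\tilde\mu^t\otimes\tilde\nu^t}\big(\uQ^t(a,b)\big),\\
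k_{t,1}\coloneqq\KL(\mu^t\,\|\,\tilde\mu^t),\qquad
k_{t,2}\coloneqq\KL(\nu^t\,\|\,\tilde\nu^t),\qquad
k_t\coloneqq k_{t,1}+k_{t,2}.
\end{gather*}
We allow any $\eta_t>0$ such that
\begin{equation}\label{eq:step}
\frac18\le\eta_t\sqrt{\rho_t^2+\sigma_t^2+H^2k_t}\le\frac16 .
\end{equation}
Although $k_t$ depends on $\eta_t$ through~\eqref{eq:optimistic}, the middle expression is increasing in $\eta_t$. Bisection finds a valid stepsize in $O((A+B)\log(2H))$ operations, with no further access to the game; see Appendix~\ref{app:step}. All sums over $i$ can be kept as running sums. Apart from this search, an iteration costs two Bellman backups and $O(AB)$ operations per position, which is the same order as in~\cite{YM23}.

\section{Main result and overview of the proof}

\begin{theorem}\label{thm:main}
In every finite-horizon or discounted two-player zero-sum Markov game, and for every $T\ge1$, the output of Algorithm~\ref{alg:main} satisfies
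\[
\NEgap(\hat\mu^T,\hat\nu^T)\le50H\alpha_T\rho_TL
\le\frac{1600\,H^{5/2}\log(AB)}{T}\sqrt{1+\frac{45H^{2}\log(AB)}{T}} .
\]
\end{theorem}

We make three comments. First, the square root is at most a constant once $T\ge H^2L$. For smaller $T$, even a bound of $H^3L/T$ exceeds the trivial bound $H$. In particular, $O(H^{5/2}L/\varepsilon)$ iterations suffice for every $\varepsilon\le\sqrt H$. Second, for discounted games this gives stationary policies in $O((1-\gamma)^{-5/2}L/\varepsilon)$ iterations, which improves on both the single-loop bound of~\cite{DYLF24} and the nested-loop bound of~\cite{CWC21}. Third, the proof bounds $\max_x\{\oV^T(x)-\uV^T(x)\}$. This quantity is observable and dominates the gap, so it can serve as a stopping rule.

The next result shows that some change to the original algorithm is necessary, and that our analysis is tight. By \emph{fixed-step OFTRL} we mean the algorithm of~\cite{ZLW22,YM23}, which is restated in Section~\ref{sec:lower}.

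\begin{theorem}\label{thm:lower}
Let $T\ge H\ge2$ be integers. Each of the following bounds holds after $T$ iterations, at the initial position of some game with horizon $H$ and at most three states.
\begin{enumerate}
\item[(a)] For any $\eta>0$, $A\ge2$ and $B\ge1$, fixed-step OFTRL with stepsize $\eta$ has gap at least
$\min\{H/3,\;H^{2}\log A/(6\eta T)\}$.
\item[(b)] For any $\eta>0$ and $A=B=64T$, fixed-step OFTRL with stepsize $\eta$ has gap at least
$\frac1{192}\min\{H,\;H^{3}/T\}$.
\item[(c)] For any $A\ge\max\{B,2\}$, Algorithm~\ref{alg:main} has gap at least $\min\{H/3,\;H\alpha_T\rho_TL\}$.
\end{enumerate}
\end{theorem}

For the stepsizes $\eta\le1/(8H^2)$ used in~\cite{YM23}, part (a) gives $\Omega(\min\{H,H^{4}\log A/T\})$. To compare the two algorithms under arbitrary tuning, take $T=H^3$ in part (b). Fixed-step OFTRL then has gap $\Omega(1)$, while Algorithm~\ref{alg:main} has gap $O(\log H/\sqrt H)$ on the same game.

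Our technique also helps nested-loop methods. Standard backward induction solves each stage game to accuracy $\varepsilon/H$, which takes $O(H^2L/\varepsilon)$ optimistic updates per position. Here too we save a factor of $\sqrt H$.

\begin{corollary}\label{cor:nested}
In a finite-horizon game, backward induction with $n$ variance-adaptive policy updates per position, as specified in Appendix~\ref{app:nested}, returns Markov policies with
\[
\NEgap(\hat\mu,\hat\nu)\le\frac{175\,H^{3/2}L}{n}\sqrt{1+\frac{5HL}{n}} .
\]
\end{corollary}

The proof of Theorem~\ref{thm:main} has three steps.

\paragraph*{Step 1: controlling $\NEgap$ by the two value estimates.}
The estimates are monotone in $t$, so a policy that performs well against old estimates also performs well against the current ones. It follows that $\oV^t$ and $\uV^t$ enclose both best-response values; see Lemma~\ref{lem:certificate}. No factor of $H$ is lost in passing from values to policies.

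\paragraph*{Step 2: bounding the regrets under large stepsizes.}
A player's squared prediction error is at most the opponent's movement times $O(\sigma_t^2+H^2k_t)$. Rule~\eqref{eq:step} therefore yields the usual cancellation between the two regrets, with a negative movement term to spare; see Lemma~\ref{lem:regret}.

\paragraph*{Step 3: paying for the small stepsizes.}
We track $\oV^t-\uV^t+c_t((\oV^t)^2+(\uV^t)^2)$ for a small coefficient $c_t$. A Bellman backup increases the quadratic part by only $O(c_tH)$; see Lemma~\ref{lem:bellman}. Averaging over actions decreases it by $c_t$ times the variance. By~\eqref{eq:step}, a stepsize much smaller than $1/\rho_t$ means that either the variance or the movement is large. In the first case the quadratic part compensates for the small step, and in the second case the negative movement term does; see Lemma~\ref{lem:average}. Every position thus behaves as if its stepsize were of order $1/\rho_t$, and an induction on $t$ completes the proof.

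\section{Proof of Theorem~\ref{thm:main}}

At each position, define the weighted regrets
\begin{align*}
\reg_1^t&\coloneqq\max_a\sum_{i=1}^t\alpha_t^i\eta_i\Big([\oQ^i\nu^i](a)-(\mu^i)^{\top}\oQ^i\nu^i\Big),\\
\reg_2^t&\coloneqq\max_b\sum_{i=1}^t\alpha_t^i\eta_i\Big((\mu^i)^{\top}\uQ^i\nu^i-[(\uQ^i)^{\top}\mu^i](b)\Big).
\end{align*}
The potential and its coefficient are
\begin{equation}\label{eq:potential}
\Psi_c(u,v)\coloneqq u-v+c\,(u^2+v^2),\qquad c_t\coloneqq\frac{5\alpha_t\rho_tL}{H}.
\end{equation}
The sequences $\alpha_t$, $\rho_t$ and $c_t$ are decreasing. In particular, \eqref{eq:step} gives
\begin{equation}\label{eq:eta-max}
\eta_i\le\frac1{6\rho_i}\le\frac1{6\rho_t}\qquad\text{for }1\le i\le t .
\end{equation}

The first lemma reduces the theorem to a bound on $\oV^T-\uV^T$.

\begin{lemma}\label{lem:certificate}
For all $t\ge0$, at every position,
\[
0\le\uV^t\le V^{\hat\mu^t,\dagger}\le V^{\dagger,\hat\nu^t}\le\oV^t\le\ell .
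\]
For $t\ge1$, the numbers $\oU^t,\uU^t$ and all entries of $\oQ^t,\uQ^t$ lie in $[0,\ell]$.
\end{lemma}

\noindent The proof is in Section~\ref{sec:certificate}. The next two lemmas concern a single position.

\begin{lemma}\label{lem:regret}
For all $t\ge1$,
\[
\reg_1^t\le\alpha_t\log A+\sum_{i=1}^t\alpha_t^i\Big(\frac{k_{i,2}}4-k_{i,1}\Big),\qquad
\reg_2^t\le\alpha_t\log B+\sum_{i=1}^t\alpha_t^i\Big(\frac{k_{i,1}}4-k_{i,2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:average}
Let $t\ge1$ and suppose that $c\coloneqq c_t\le1/(8H)$. Then
\[
\Psi_c(\oU^t,\uU^t)\le\sum_{i=1}^t\lambda_t^i\,\E_{\mu^i\otimes\nu^i}\big[\Psi_c(\oQ^i,\uQ^i)\big]+6cH
+\frac{cH}{\Lambda_t}\Big(\frac1{4\rho_t}-\frac34\sum_{i=1}^t\frac{\alpha_t^i}{\rho_i}\Big),
\]
where $\Psi_c$ is applied to matrices entry by entry.
\end{lemma}

\noindent These are proved in Sections~\ref{sec:regret} and~\ref{sec:average}. The following lemma links a position to its successors, that is, the positions to which $P$ gives positive mass.

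\begin{lemma}\label{lem:bellman}
Fix a position $x$ and $0\le c\le c'$. Suppose that at every successor of $x$, the functions $\oV$ and $\uV$ lie in $[0,\ell]$ and satisfy $\Psi_{c'}(\oV,\uV)\le10c'H\ell$. Then, at $x$ and for all actions,
\[
\Psi_c(r+P\oV,\;r+P\uV)\le10cH\ell(x)-6cH+10H^2(c'-c).
\]
\end{lemma}

\noindent The proof is in Section~\ref{sec:bellman}. Finally, we need to bound the cost of averaging over outdated estimates. This is done by a variant of~\cite[Lemma~4]{YM23}, proved in Section~\ref{sec:lag}.

\begin{lemma}\label{lem:lag}
For all $t\ge1$,
\[
\sum_{i=1}^t\alpha_t^i(c_{i-1}-c_t)\le\frac{c_t}{5H}
\qquad\text{and}\qquad
\sum_{i=1}^t\frac{\alpha_t^i}{\rho_i}\ge\frac5{6\rho_t}.
\]
\end{lemma}

We now show by strong induction on $t\ge0$ that
\begin{equation}\label{eq:invariant}
\Psi_{c_t}(\oV^t,\uV^t)\le10c_tH\ell\qquad\text{at every position.}
\end{equation}
Write $c=c_t$. If $c\ge1/(8H)$, then Lemma~\ref{lem:certificate} gives $\Psi_c(\oV^t,\uV^t)\le\ell+2cH\ell\le10cH\ell$. This case includes $t=0$, because $c_0\ge5\sqrt{12}\log2/H$.

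Suppose then that $c<1/(8H)$, and fix a position. For each $1\le i\le t$, the induction hypothesis at $i-1$ and Lemma~\ref{lem:bellman} with $c'=c_{i-1}$ give the entrywise bound
\[
\Psi_c(\oQ^i,\uQ^i)\le10cH\ell-6cH+10H^2(c_{i-1}-c).
\]
We insert this into Lemma~\ref{lem:average}, multiply by $\Lambda_t$, and apply~\eqref{eq:eta-max} and Lemma~\ref{lem:lag}:
\begin{align*}
\Lambda_t\Big(\Psi_c(\oU^t,\uU^t)-10cH\ell\Big)
&\le10H^2\sum_{i=1}^t\alpha_t^i\eta_i(c_{i-1}-c)+cH\Big(\frac1{4\rho_t}-\frac34\sum_{i=1}^t\frac{\alpha_t^i}{\rho_i}\Big)\\
&\le\frac{cH}{\rho_t}\Big(\frac13+\frac14-\frac58\Big)<0 .
\end{align*}
On $[0,H]^2$ the function $\Psi_c$ increases in its first argument and decreases in its second, since $2cH<1$. As $\oV^t\le\oU^t$ and $\uV^t\ge\uU^t$, this proves~\eqref{eq:invariant}.

Lemma~\ref{lem:certificate} and~\eqref{eq:invariant} now yield
\[
\NEgap(\hat\mu^T,\hat\nu^T)\le\max_x\{\oV^T(x)-\uV^T(x)\}\le10c_TH^2=50H\alpha_T\rho_TL .
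\]
Moreover $\alpha_T\le9H/T$, so $\rho_T^2\le12H(1+45H^2L/T)$. Since $450\sqrt{12}<1600$, Theorem~\ref{thm:main} follows. \qed

\subsection{Proof of Lemma~\ref{lem:certificate}}\label{sec:certificate}

By~\eqref{eq:ell}, $0\le V\le\ell$ implies $0\le r+PV\le\ell$. The algorithm otherwise takes only averages, maxima and minima of values. By induction, all the quantities $\oQ^t,\uQ^t,\oU^t,\uU^t,\oV^t,\uV^t$ lie in $[0,\ell]$.

We claim that at every position
\begin{equation}\label{eq:super}
\max_a\big[(r+P\oV^t)\hat\nu^t\big](a)\le\oV^t .
\end{equation}
If the upper estimate at this position has never decreased, the right-hand side equals $\ell$ and the claim is clear. Otherwise, let $\tau\le t$ be the last iteration at which it decreased. Then $\oV^t=\oU^\tau$ and $\hat\nu^t=\sum_{i\le\tau}\lambda_\tau^i\nu^i$ at this position. The upper estimates are non-increasing in time at all positions, so $r+P\oV^t\le\oQ^i$ for every $i\le\tau$. Hence, for every $a$,
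\[
\big[(r+P\oV^t)\hat\nu^t\big](a)\le\sum_{i\le\tau}\lambda_\tau^i[\oQ^i\nu^i](a)\le\oU^\tau ,
\]
which proves~\eqref{eq:super}.

For any policy $\mu$, inequality~\eqref{eq:super} gives $r^{\mu,\hat\nu^t}+P^{\mu,\hat\nu^t}\oV^t\le\oV^t$. Iterating and using $(P^{\mu,\hat\nu^t})^n\to0$, we obtain $V^{\mu,\hat\nu^t}\le\oV^t$. The same argument with the inequalities reversed gives $V^{\hat\mu^t,\nu}\ge\uV^t$ for every $\nu$. Lastly, $V^{\hat\mu^t,\dagger}\le V^{\hat\mu^t,\hat\nu^t}\le V^{\dagger,\hat\nu^t}$ by definition. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}\label{sec:regret}

We begin with two elementary facts about positive distributions $p,q$ on a finite set. Applying $-\log z\ge1-z$ to $z=\sqrt{q/p}$, and then exchanging $p$ and $q$, gives
\begin{equation}\label{eq:hellinger}
\sum(\sqrt p-\sqrt q)^2\le\min\{\KL(p\|q),\KL(q\|p)\}.
\end{equation}
Since $p\le2q+2(\sqrt p-\sqrt q)^2$ pointwise, every function $f$ with $|f|\le H$ then satisfies
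\begin{equation}\label{eq:change}
\E_p[f^2]\le2\,\E_q[f^2]+2H^2\min\{\KL(p\|q),\KL(q\|p)\}.
\end{equation}
We treat the max-player. The bound for the min-player follows by applying the same argument to the matrices $H-(\uQ^i)^{\top}$, since adding a constant to all entries changes neither the policies nor the regret.

\paragraph{Step 1: bounding the prediction error.}
Fix $i$. Put $g_i\coloneqq\oQ^i\nu^i$, $\tilde g_i\coloneqq\oQ^i\tilde\nu^i$ and $d\coloneqq g_i-\tilde g_i$. The entries of $\oQ^i$ lie in $[0,H]$, so Pinsker's inequality and~\eqref{eq:step} give
\[
\eta_i\|d\|_\infty\le\eta_iH\sqrt{k_{i,2}/2}\le1 .
\]
Let $M$ be the matrix obtained by subtracting $(\tilde\mu^i)^{\top}\oQ^i\tilde\nu^i$ from every entry of $\oQ^i$. Then $|M|\le H$, $\E_{\tilde\mu^i\otimes\tilde\nu^i}[M^2]\le\sigma_i^2$, and $d=M(\nu^i-\tilde\nu^i)$. We factor $\nu^i-\tilde\nu^i=(\sqrt{\nu^i}-\sqrt{\tilde\nu^i})(\sqrt{\nu^i}+\sqrt{\tilde\nu^i})$. The Cauchy--Schwarz inequality and~\eqref{eq:hellinger} give
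\[
d(a)^2\le2k_{i,2}\sum_bM(a,b)^2\big(\nu^i(b)+\tilde\nu^i(b)\big).
\]
Both $\mu^i\otimes\nu^i$ and $\mu^i\otimes\tilde\nu^i$ have divergence at most $k_i$ from $\tilde\mu^i\otimes\tilde\nu^i$. Averaging over $a\sim\mu^i$ and using~\eqref{eq:change} twice, we find
\[
\eta_i^2\,\E_{\mu^i}[d^2]\le8k_{i,2}\,\eta_i^2(\sigma_i^2+H^2k_i)\le\frac8{36}k_{i,2}\le\frac{k_{i,2}}4 .
\]
Because $e^z\le1+z+z^2$ for $|z|\le1$, it follows that
\begin{equation}\label{eq:mgf}
\log\E_{\mu^i}\big[e^{\eta_id}\big]\le\eta_i\langle\mu^i,d\rangle+\frac{k_{i,2}}4 .
\end{equation}

\paragraph{Step 2: telescoping.}
For $z\in\mathbb R^A$ let $F(z)\coloneqq\log\big(\frac1A\sum_ae^{z(a)}\big)$. Define
\[
Y_i\coloneqq\sum_{j<i}\frac{w_j}{w_i}\eta_jg_j,\qquad Z_i\coloneqq Y_i+\eta_ig_i .
\]
Then $\tilde\mu^i\propto e^{Y_i}$ and $\mu^i\propto e^{Y_i+\eta_i\tilde g_i}$, which gives the identities
\begin{align*}
F(Y_i+\eta_i\tilde g_i)-F(Y_i)&=\log\E_{\tilde\mu^i}\big[e^{\eta_i\tilde g_i}\big]=\eta_i\langle\mu^i,\tilde g_i\rangle-k_{i,1},\\
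F(Z_i)-F(Y_i+\eta_i\tilde g_i)&=\log\E_{\mu^i}\big[e^{\eta_id}\big].
\end{align*}
Adding them and using~\eqref{eq:mgf}, we obtain
\[
F(Z_i)\le F(Y_i)+\eta_i\langle\mu^i,g_i\rangle+\frac{k_{i,2}}4-k_{i,1}.
\]
We have $F(Y_1)=F(0)=0$. For $i\ge2$ we have $Y_i=(w_{i-1}/w_i)Z_{i-1}$ with $w_{i-1}\le w_i$, so convexity of $F$ gives $w_iF(Y_i)\le w_{i-1}F(Z_{i-1})$. Multiplying the last display by $w_i$ and summing yields
\[
w_tF(Z_t)\le\sum_{i=1}^tw_i\Big(\eta_i\langle\mu^i,g_i\rangle+\frac{k_{i,2}}4-k_{i,1}\Big).
\]
On the other hand, $w_tF(Z_t)\ge\max_a\sum_{i\le t}w_i\eta_ig_i(a)-w_t\log A$. We multiply both inequalities by $\alpha_t^1$ and use $\alpha_t^1w_i=\alpha_t^i$ and $\alpha_t^t=\alpha_t$ to conclude. \qed

\subsection{Proof of Lemma~\ref{lem:average}}\label{sec:average}

\paragraph{Step 1: extracting variance and movement.}
Define the average payoffs
\[
\om\coloneqq\sum_{i=1}^t\lambda_t^i(\mu^i)^{\top}\oQ^i\nu^i,\qquad
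\um\coloneqq\sum_{i=1}^t\lambda_t^i(\mu^i)^{\top}\uQ^i\nu^i ,
\]
which lie in $[0,H]$, and the dispersions around them,
\[
D_i\coloneqq\E_{\mu^i\otimes\nu^i}\big[(\oQ^i-\om)^2+(\uQ^i-\um)^2\big].
\]
Since $\Psi_c$ is quadratic,
\begin{equation}\label{eq:jensen}
\Psi_c(\om,\um)=\sum_{i=1}^t\lambda_t^i\,\E_{\mu^i\otimes\nu^i}\big[\Psi_c(\oQ^i,\uQ^i)\big]-c\sum_{i=1}^t\lambda_t^iD_i .
\end{equation}
By definition, $\oU^t=\om+\reg_1^t/\Lambda_t$ and $\uU^t=\um-\reg_2^t/\Lambda_t$. Put $\theta_1\coloneqq1+c(\oU^t+\om)$ and $\theta_2\coloneqq1-c(\uU^t+\um)$. Both lie in $[3/4,5/4]$, because $c\le1/(8H)$. Factoring the differences of squares and applying Lemma~\ref{lem:regret}, we get
\begin{equation}\label{eq:weighted-regret}
\Lambda_t\big(\Psi_c(\oU^t,\uU^t)-\Psi_c(\om,\um)\big)=\theta_1\reg_1^t+\theta_2\reg_2^t
\le\frac54\alpha_tL-\frac7{16}\sum_{i=1}^t\alpha_t^ik_i .
\end{equation}
Here $\frac7{16}=\frac34-\frac54\cdot\frac14$. The regrets need not be non-negative for this step. By~\eqref{eq:potential}, $\frac54\alpha_tL=cH/(4\rho_t)$. Combining~\eqref{eq:jensen} and~\eqref{eq:weighted-regret} therefore gives
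\[
\Lambda_t\Big(\Psi_c(\oU^t,\uU^t)-\sum_{i=1}^t\lambda_t^i\,\E_{\mu^i\otimes\nu^i}\big[\Psi_c(\oQ^i,\uQ^i)\big]-6cH\Big)
\le\frac{cH}{4\rho_t}-\sum_{i=1}^t\alpha_t^i\Gamma_i ,
\]
where
\[
\Gamma_i\coloneqq c\,\eta_i(6H+D_i)+\frac7{16}k_i .
\]
It remains to show that $\Gamma_i\ge3cH/(4\rho_i)$, however small $\eta_i$ may be.

\paragraph{Step 2: bounding $\Gamma_i$ from below.}
A variance is at most the second moment about any constant. Also $\KL(\mu^i\otimes\nu^i\,\|\,\tilde\mu^i\otimes\tilde\nu^i)=k_i$. Hence~\eqref{eq:change} gives
\begin{equation}\label{eq:sigma-D}
\sigma_i^2\le\E_{\tilde\mu^i\otimes\tilde\nu^i}\big[(\oQ^i-\om)^2+(\uQ^i-\um)^2\big]\le2D_i+4H^2k_i .
\end{equation}
Let $\beta\coloneqq6cH/\rho_t^2$. Since $\rho_t^2\ge12H$, we have $2\beta\le c$. By~\eqref{eq:eta-max}, \eqref{eq:potential} and~\eqref{eq:rho},
\[
5\beta\eta_iH^2\le\frac{5cH^3}{\rho_t^3}=\frac{25H^2\alpha_tL}{\rho_t^2}\le\frac{25}{60}\le\frac7{16}.
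\]
These two facts and~\eqref{eq:sigma-D} show that
\[
\Gamma_i\ge\beta\eta_i\big(\rho_t^2+2D_i+5H^2k_i\big)\ge\beta\eta_i\big(\rho_t^2+\sigma_i^2+H^2k_i\big).
\]
Put $N_i\coloneqq(\rho_i^2+\sigma_i^2+H^2k_i)^{1/2}$. Then $N_i\ge\rho_i\ge\rho_t$, and $\eta_iN_i\ge1/8$ by~\eqref{eq:step}. Therefore
\[
\Gamma_i\ge\beta\,\frac{\rho_t^2}{\rho_i^2}\,\eta_iN_i^2\ge\frac{\beta\rho_t^2}{8\rho_i}=\frac{3cH}{4\rho_i},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:bellman}}\label{sec:bellman}

Let $V$ be either $\oV$ or $\uV$, and let $Q=r+PV$. By~\eqref{eq:ell}, $0\le PV\le Q\le H$. Since $P$ has total mass at most one, $(PV)^2\le P[V^2]$. Thus
\[
Q^2=(PV)^2+r\,(Q+PV)\le P[V^2]+2H .
\]
The rewards cancel in the linear part of $\Psi_c$, and $\Psi_c\le\Psi_{c'}$. Using~\eqref{eq:ell} once more,
\[
\Psi_c(r+P\oV,\;r+P\uV)\le P\big[\Psi_{c'}(\oV,\uV)\big]+4cH\le10c'H(\ell(x)-1)+4cH .
\]
The right-hand side equals $10cH\ell(x)-6cH+10H(c'-c)(\ell(x)-1)$, and $\ell(x)-1\le H$. \qed

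\subsection{Proof of Lemma~\ref{lem:lag}}\label{sec:lag}

Put $\xi\coloneqq3/(2K+2)$. As $K=8H$ and $H\ge1$,
\[
\frac1{1-\xi}=1+\frac3{16H-1}\le1+\frac1{5H}\le\frac65 .
\]
Let $(u_t)_{t\ge0}$ be a positive sequence with $u_t\ge(1-\xi\alpha_t)u_{t-1}$ for all $t\ge1$. We claim that
\begin{equation}\label{eq:slow}
\sum_{i=1}^t\alpha_t^iu_{i-1}\le\frac{u_t}{1-\xi}.
\end{equation}
For $t=1$ this is the hypothesis, since $\alpha_1=1$. For $t\ge2$ we use $\alpha_t^i=(1-\alpha_t)\alpha_{t-1}^i$ for $i<t$, together with the claim at $t-1$:
\[
\sum_{i=1}^t\alpha_t^iu_{i-1}\le(1-\alpha_t)\frac{u_{t-1}}{1-\xi}+\alpha_tu_{t-1}
=\frac{(1-\xi\alpha_t)u_{t-1}}{1-\xi}\le\frac{u_t}{1-\xi}.
\]

Now let $q\coloneqq\alpha_t/\alpha_{t-1}=1-1/(K+t)$. By~\eqref{eq:rho}, $\rho_t/\rho_{t-1}\ge q^{1/2}$, and hence $c_t/c_{t-1}\ge q^{3/2}$. Bernoulli's inequality gives $q^{1/2}\ge q^{3/2}\ge1-\xi\alpha_t$. So~\eqref{eq:slow} applies to both $(c_t)$ and $(\rho_t)$. Applied to $(c_t)$, it gives the first assertion. Applied to $(\rho_t)$, it gives $\sum_i\alpha_t^i\rho_i\le\sum_i\alpha_t^i\rho_{i-1}\le6\rho_t/5$. The second assertion then follows from Jensen's inequality for $z\mapsto1/z$. \qed

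\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fixed-step OFTRL~\cite[Algorithm~1]{YM23} uses the weights~\eqref{eq:weights} with $K=H$ and a single estimate $Q^t$, starting from $Q^0=0$. At each position it plays
\[
\mu^t\propto\exp\Big(\eta\Big[\sum_{i<t}\frac{w_i}{w_t}Q^i\nu^i+Q^{t-1}\nu^{t-1}\Big]\Big),\qquad
\nu^t\propto\exp\Big(-\eta\Big[\sum_{i<t}\frac{w_i}{w_t}(Q^i)^{\top}\mu^i+(Q^{t-1})^{\top}\mu^{t-1}\Big]\Big).
\]
In particular, $\mu^1$ and $\nu^1$ are uniform. It then sets
\[
Q^t=(1-\alpha_t)Q^{t-1}+\alpha_t\big(r+P[(\mu^t)^{\top}Q^t\nu^t]\big),
\]
working from step $H$ down to step $1$. Its output is the pair $\sum_t\alpha_T^t\mu^t$, $\sum_t\alpha_T^t\nu^t$.

\subsection{Proof of parts (a) and (c)}

Take a single state and $r_h(a,b)=\delta\,\mathbf 1\{a=1\}$ for a parameter $\delta\in(0,1]$. The gap at the initial position is $\delta\sum_{h}(1-\hat\mu_h(1))$. In either algorithm, every $Q$-estimate with $t\ge1$ equals $\delta\,\mathbf 1\{a=1\}$ plus a number that does not depend on the actions. So all actions $a\ne1$ have the same probability under $\mu^t$.

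Suppose that $\log(\mu^t(1)/\mu^t(2))\le\log A$ for all $t\le T$ and at all steps. Then $\mu^t(1)\le A/(2A-1)\le2/3$. The same bound holds for averages of the $\mu^t$ and for the uniform policy, so the gap is at least $H\delta/3$.

For fixed-step OFTRL,
\[
\log\frac{\mu^t(1)}{\mu^t(2)}\le\eta\delta\sum_{i\le t}\frac{w_i}{w_t}=\frac{\eta\delta}{\alpha_t}\le\frac{2\eta\delta T}{H},
\]
where we used $K=H\le T$. Choosing $\delta=\min\{1,H\log A/(2\eta T)\}$ proves (a).

For Algorithm~\ref{alg:main}, inequality~\eqref{eq:eta-max} gives
\[
\log\frac{\mu^t(1)}{\mu^t(2)}=\delta\sum_{i\le t}\frac{w_i}{w_t}\eta_i\le\frac{\delta}{6\alpha_t\rho_t}\le\frac{\delta}{6\alpha_T\rho_T}.
\]
Choosing $\delta=\min\{1,6\alpha_T\rho_T\log A\}$ and using $2\log A\ge L$ proves (c). \qed

\subsection{Proof of part (b)}

If $\eta\le32\log A/H$, the claim follows from (a). Assume therefore that $\eta>32\log A/H$. With such a stepsize OFTRL nearly best-responds to past play. We make it climb a long ladder one rung at a time, in the spirit of slow instances for fictitious play~\cite{Con09}.

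\paragraph{The game.}
Both players have the same $A=64T$ actions. One action is assigned to each of the levels $1,\dots,T$, and all the others have level $0$. Define an antisymmetric function on pairs of levels by
\[
f(j,j)=0,\qquad f(j+1,j)=1,\qquad f(j',j)=\tfrac12\quad\text{for }j'\ge j+2 ,
\]
and let $M(a,b)$ be its value at the levels of $a$ and $b$. The first step has no reward. It leads to a winning state with probability $(1+M(a,b))/2$, and to a losing state otherwise. Both states are absorbing, and they pay $1$ and $0$ per step, respectively, whatever the actions.

Since $\alpha_1=1$ and the value update runs backward, at the initial position we have $Q^t=\kappa(1+M)$ for all $t\ge1$, where $\kappa\coloneqq(H-1)/2\ge H/4$. By antisymmetry both players use the same distribution $p^t$ there. For $t\ge2$,
\[
p^t\propto\exp\Big(\eta\kappa\sum_{i=1}^{t-1}\omega_i\,Mp^i\Big),\qquad
\omega_i\coloneqq\frac{w_i}{w_t}+\mathbf 1\{i=t-1\}.
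\]
Note that $1\le\omega_{t-1}\le2$, and $0\le\omega_i\le1$ for $i<t-1$.

\paragraph{The trajectory.}
Let $e_t$ be the mass that $p^t$ puts outside level $t-1$. As $p^1$ is uniform, $e_1=T/A=1/64$. We show by induction that $e_t\le1/A$ for $2\le t\le T$.

Fix such a $t$. For every level $j\ne t-1$,
\begin{equation}\label{eq:margin}
\sum_{i=1}^{t-1}\omega_i\big(f(t-1,i-1)-f(j,i-1)\big)\ge\frac12 .
\end{equation}
Indeed, if $j\ge t$, the only non-zero term is the one with $i=t-1$, and it equals $\omega_{t-1}/2$. If $j\le t-2$, the term with $i=t-1$ is at least $1$. The only term that can then be negative is the one with $i=j$, and it is at least $-1/2$.

For an action $a$ of level $j$, we have $|[Mp^i](a)-f(j,i-1)|\le2e_i$. By the induction hypothesis, $\sum_{i<t}e_i\le1/64+T/A=1/32$. Replacing $f$ by the actual payoffs therefore changes the left-hand side of~\eqref{eq:margin} by at most $8\sum_{i<t}e_i\le1/4$. So the exponent of the unique action of level $t-1$ exceeds that of every other action by at least $\eta\kappa/4\ge2\log A$. This gives $e_t\le A\cdot A^{-2}=1/A$ and completes the induction.

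\paragraph{The gap.}
Let $a^\star$ be the action of level $T$. Then $M(a^\star,b)\ge1/2$ for $b\ne a^\star$, and $M(a^\star,a^\star)=0$. Hence $[Mp^t](a^\star)\ge(1-e_t)/2\ge1/4$ for all $t\le T$. Both players output $\hat p=\sum_t\alpha_T^tp^t$, so the gap at the initial position is
\[
2\kappa\max_a[M\hat p](a)\ge\frac\kappa2\ge\frac H8 .
\]
This proves (b). \qed

\section{Discussion}

Adapting the stepsize of OFTRL to the variance of the payoffs lowers the horizon dependence of the $1/T$ rate to $H^{5/2}$, compared with $H^5$ in~\cite{YM23} and $H^3$ in~\cite{CCDX23}. Several questions remain. First, our lower bounds concern specific algorithms. We have not shown that $5/2$ is the best exponent for all policy optimization methods, and the exact exponent for optimally tuned fixed-step OFTRL is still only known to lie between $3$ and $5$. Second, our players share a stepsize at each position and output averaged policies. It would be interesting to obtain the same rate with uncoupled stepsizes, or for the last iterate as in~\cite{CCDX23}. Third, inequality~\eqref{eq:weighted-regret} uses the two regrets with nearly equal weights. An extension to coarse correlated equilibria of general-sum games would seem to require variance-adaptive bounds on each regret separately.

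\appendix

\section{Properties of $\alpha_t^i$}\label{app:weights}

We verify the standard facts stated after~\eqref{eq:weights}, for any $K\ge0$. We have $\alpha_1^1=1$, $\alpha_t^t=\alpha_t$, and $\alpha_t^i=(1-\alpha_t)\alpha_{t-1}^i$ for $i<t$. Induction on $t$ then gives $\sum_{i\le t}\alpha_t^i=1$. For $2\le i\le t$,
\[
\frac{\alpha_t^i}{\alpha_t^{i-1}}=\frac{\alpha_i}{\alpha_{i-1}(1-\alpha_i)}=\frac{K+i-1}{i-1}\ge1 .
\]
So $w_i$ is independent of $t$ and non-decreasing in $i$. Finally, $w_i/w_t=\alpha_t^i/\alpha_t^t=\alpha_t^i/\alpha_t$, and hence $\sum_{i\le t}w_i/w_t=1/\alpha_t$.

\section{Computing the stepsize}\label{app:step}

Fix a position and an iteration, and drop the index $t$. Let $\mu_\eta,\nu_\eta$ be the policies~\eqref{eq:optimistic} with stepsize $\eta$, and let $k(\eta)$ be their total movement. Then $k(0)=0$ and
\[
k'(\eta)=\eta\Big(\Var_{\mu_\eta}(\oQ\tilde\nu)+\Var_{\nu_\eta}(\uQ^{\top}\tilde\mu)\Big)\in\big[0,\eta H^2/2\big],
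\]
since a random variable in $[0,H]$ has variance at most $H^2/4$. Condition~\eqref{eq:step} says that
\[
\varphi(\eta)\coloneqq\eta^2\big(\rho^2+\sigma^2+H^2k(\eta)\big)\in[1/64,\,1/36].
\]
The function $\varphi$ is continuous and increasing, with $\varphi(0)=0$ and $\varphi(1/\rho)\ge1$. Using $\sigma^2\le H^2/2$, $k(\eta)\le\eta^2H^2/4$ and $\rho^2\ge12H$, we have on $[0,1/\rho]$
\[
\varphi'(\eta)\le2\eta\rho^2+\eta H^2+\eta^3H^4\le3\rho H^2 .
\]
The valid stepsizes therefore form a subinterval of $[0,1/\rho]$ of length at least $1/(250\rho H^2)$, and bisection finds one within $O(\log(2H))$ trials. The vectors $\oQ\tilde\nu$ and $\uQ^{\top}\tilde\mu$ and the number $\sigma^2$ do not depend on $\eta$, so each trial takes $O(A+B)$ operations.

\section{Proof of Corollary~\ref{cor:nested}}\label{app:nested}

Put $\rho\coloneqq\sqrt{12H+60H^2L/n}$ and $c\coloneqq5\rho L/(nH)$. The procedure handles the steps $h=H,\dots,1$ in turn. At each position of step $h$, it fixes the matrices $\oQ=r+P\oV$ and $\uQ=r+P\uV$, using the values already computed for step $h+1$. It runs $n$ policy updates of Algorithm~\ref{alg:main} on these matrices, with $K=0$ and with $\rho_i=\rho$ for all $i$. It then sets
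\[
\oV=\oU^n,\qquad\uV=\uU^n,\qquad\hat\mu=\sum_{i\le n}\lambda_n^i\mu^i,\qquad\hat\nu=\sum_{i\le n}\lambda_n^i\nu^i .
\]
Since the matrices are fixed, $\oV=\max_a[\oQ\hat\nu](a)$ and $\uV=\min_b[\uQ^{\top}\hat\mu](b)$. By backward induction, $\oV=V^{\dagger,\hat\nu}$ and $\uV=V^{\hat\mu,\dagger}$, and both lie in $[0,\ell]$.

We claim that $\Psi_c(\oV,\uV)\le10cH\ell$ at every position. As in the proof of~\eqref{eq:invariant}, this is immediate if $c\ge1/(8H)$, so assume $c<1/(8H)$. The proofs of Lemmas~\ref{lem:regret} and~\ref{lem:average} use the parameters only through the facts in Appendix~\ref{app:weights}, the inequalities $\rho_i\ge\rho_t$, and formulas~\eqref{eq:rho} and~\eqref{eq:potential} at the final index $t$. All of these hold here with $t=n$ and $\alpha_n=1/n$.

Suppose that the claim holds at step $h+1$, which is vacuous for $h=H$. Lemma~\ref{lem:bellman} with $c'=c$ gives $\Psi_c(\oQ,\uQ)\le10cH\ell-6cH$ at step $h$. The last term in Lemma~\ref{lem:average} equals $-cH/(2\rho\Lambda_n)<0$, so the claim holds at step $h$ too. Consequently,
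\[
\NEgap(\hat\mu,\hat\nu)\le10cH^2=\frac{50H\rho L}{n}\le\frac{175\,H^{3/2}L}{n}\sqrt{1+\frac{5HL}{n}} ,
\]
which is the stated bound. \qed

\end{document}
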